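\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{center}
{\LARGE Variable bandwidth kernel density estimators beyond the square root law: bias of infinite order and central limit theorems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\bigskip\textbf{Abstract}
\end{center}

We determine all bandwidth rules $h/\alpha(f(X_i))$ that can reduce the order of the bias of a density estimator with a symmetric non-negative kernel. If the kernel has finite variance, only Abramson's square root law does so. Without this assumption the answer is the family $\alpha(y)=cy^\gamma$, $\gamma\ge 1/2$, and the square root law is its weakest member. It cannot improve on the order $h^4$, whereas for each $\gamma>1/2$ one explicit scale mixture of normal densities gives bias of infinite order. We show that the plug-in estimator is asymptotically equivalent to a linear estimator with a signed kernel, characterize the radial kernels that arise in this way, and obtain central limit theorems. In particular, in one dimension the nearest neighbour bandwidths of Breiman, Meisel and Purcell, with one fixed kernel, give asymptotic normality at the rate $n^{-s/(2s+1)}$ for every integer smoothness $s\ge2$. The results hold on the torus without clipping and on $\R^d$ with a clipping that preserves mass.

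\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\R^d$, and let $K$ be a probability density with $K(-z)=K(z)$. For any function $g$ write $g_\sigma(z)=\sigma^{-d}g(z/\sigma)$. The ordinary kernel estimator $n^{-1}\sum_iK_h(t-X_i)$ has variance of order $(nh^d)^{-1}$, and no amount of smoothness of $f$ brings its bias below the order $h^2$. A kernel with vanishing moments lowers the bias, but the estimate is then no longer a probability density. A classical alternative keeps $K$ and lets each bandwidth depend on the height of the density:
\begin{equation}\label{classical}
\bar f_0(t)=\frac1n\sum_{i=1}^nK_{h/\alpha(f(X_i))}(t-X_i).
\end{equation}
We call $\alpha$ the bandwidth law. As usual, (\ref{classical}) is called an ideal estimator, and the true estimator is obtained by replacing $f(X_i)$ with a pilot estimate.

Breiman, Meisel and Purcell \cite{BMP} took the $i$-th bandwidth proportional to the distance from $X_i$ to its $k$-th nearest neighbour. This corresponds to $\alpha(y)=y^{1/d}$; see Devroye \cite{Devroye} for consistency. Abramson \cite{Abramson} found that $\alpha(y)=y^{1/2}$ removes the $h^2$ term of the bias. Terrell and Scott \cite{TS} showed that distant observations with very large bandwidths can destroy this gain. Hall, Hu and Marron \cite{HHM} restored it by truncating each summand to a window, at the cost of some mass. McKay \cite{McKay} restored it by bounding $\alpha$ from below. With such clipping and a compactly supported kernel, the bias has the expansion
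\begin{equation}\label{formal}
\sum_{|v|=2,4,\dots}\frac{h^{|v|}}{v!}\left(\int z^vK(z)dz\right)D_v\left(\frac{f}{\alpha^{|v|}(f)}\right)(t),
\end{equation}
where $v$ is a multi-index and $D_v$ is the corresponding derivative \cite{Hall,McKay,JMH}. The square root law is the only power law that cancels the first term \cite{Novak}, and it leaves the second. So $h^4$ appears to be the limit for (\ref{classical}). To reach $h^6$, Jones, McKay and Hu \cite{JMH} left this class and let the bandwidth depend on $f'$ and $f''$.

The true square root estimator was studied by Hall and Marron \cite{HM}. Gin\'e and Sang \cite{GS10,GS13} obtained uniform rates for its clipped versions, and also for the $h^6$ estimator when $d=1$. Nakarmi and Sang \cite{NS} proved a central limit theorem for McKay's version at the rate $n^{-4/(8+d)}$. Their limiting variance can be rewritten as
\[
f^{1+d/2}(t)\int\left(K+\tfrac12L\right)^2,\qquad L(z)=dK(z)+z\cdot\nabla K(z).
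\]
Here $K+L/2$ is one of the fourth order kernels produced by generalized jackknifing \cite{JF}.

This formula is our starting point. For the law $y^\gamma$ the corresponding kernel is
\begin{equation}\label{ode}
S=K+\gamma L .
\end{equation}
If $K$ decreases rapidly, then $\int z^vS=(1-\gamma|v|)\int z^vK$, so only one even order of moments can be cancelled. We read (\ref{ode}) in the other direction: we prescribe $S$ and solve for $K$. The solution typically has tails of order $\|z\|^{-d-1/\gamma}$. For $\gamma>1/2$ it then has infinite variance, and the moment obstruction disappears. We show that $K$ can be positive and bell shaped even when all moments of $S$ of positive degree vanish.

We work in two settings at once, and in each we define a linear map $g\mapsto g^*$ that preserves positivity and integrals. On the torus $\T^d=\R^d/\mathbb Z^d$ there is no clipping, and $g^*(z)=\sum_{j\in\mathbb Z^d}g(z+j)$ is the usual wrapping. On $\R^d$ we use a window as in \cite{HHM}, and we return the lost mass to the window. Fix a smooth, radial, radially non-increasing function $\chi$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|^2\ge1+1/d$. Put $\rho=\sqrt h$ and
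\begin{equation}\label{clip}
g^*(z)=\chi(z/\rho)\left(g(z)+\frac{\int(1-\chi(u/\rho))g(u)du}{\int\chi(u/\rho)du}\right).
\end{equation}
With $K^*_\sigma=(K_\sigma)^*$ and pilot values $\tilde f_i>0$, the ideal and true estimators are
\begin{equation}\label{est}
\bar f(t)=\frac1n\sum_{i=1}^nK^*_{h/\alpha(f(X_i))}(t-X_i),\qquad
\hat f(t)=\frac1n\sum_{i=1}^nK^*_{h/\alpha(\tilde f_i)}(t-X_i).
\end{equation}
Both are probability densities.

The main result, Theorem \ref{laws}, classifies all continuous bandwidth laws, with no moment condition on $K$. Over the smooth densities there are three cases.
\begin{itemize}
\item If $\alpha$ is not of the form $cy^\gamma$ with $\gamma\ge1/2$, no kernel gives bias $o(h^2)$.
\item If $\alpha(y)=cy^{1/2}$, bias $O(h^4)$ is attainable, and no kernel gives $o(h^4)$.
\item If $\alpha(y)=cy^\gamma$ with $\gamma>1/2$, one kernel gives bias $O(h^r)$ for all $r$.
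\end{itemize}
Theorem \ref{clt} shows that the true estimator behaves, uniformly on compact sets, like the linear estimator with kernel $S$ and bandwidth $hf^{-\gamma}(t)$. This yields central limit theorems at rates arbitrarily close to $n^{-1/2}$, and no derivative of $f$ has to be estimated. Theorem \ref{kernels} describes which kernels $S$ occur.

Probability density estimators of high order are available by other means, such as correcting a signed estimate \cite{Gajek} or moving the data \cite{HallMinnotte}. What is new here is that every order is already available within the class (\ref{classical}), together with the complete list of laws for which this happens. As in \cite{GS13,NS}, the results are asymptotic and concern regions where $f$ is positive. For $d\le2$ the pilot may be an ordinary non-negative kernel estimator. For $d\ge3$ we cover all large smoothness levels by using a pilot kernel of order $d$.

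Section \ref{prelim} solves (\ref{ode}), and Section \ref{bias} expands the bias. Section \ref{class} constructs the kernels and classifies the laws. The central limit theorems are in Section \ref{central}, and Section \ref{examples} treats nearest neighbour bandwidths.

\section{Preliminary decomposition of the kernel}\label{prelim}

Constants $C,c>0$ may depend on $f$ and on the kernels, but not on $n$, $h$ or $t$. The symbol $O(h^\infty)$ means $O(h^r)$ for every $r$. On $\R^d$ let $\Omega=\{\|z\|\le2\rho\}$. On $\T^d$ let $\Omega=[-1/2,1/2)^d$, and represent each difference $t-x$ by a point of $\Omega$.

For $s>0$, a function is of class $C^s$ if it has $\lfloor s\rfloor$ continuous derivatives and, when $s$ is not an integer, those of order $\lfloor s\rfloor$ are H\"older with exponent $s-\lfloor s\rfloor$. We write $s'=\min(s,1)$ and use the following assumption.

\medskip
\noindent$(F_s)$ The sets $\cD$ and $U$ are compact, $\cD$ lies in the interior of $U$, and $f$ is positive and of class $C^s$ in a neighbourhood of $U$. On the torus, $\cD=U=\T^d$.
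\medskip

\noindent For small $h$ we then have $t-\Omega\subset U$ for all $t\in\cD$. Let $I=[\frac12\min_Uf,\,2\max_Uf]$.

A \emph{signed kernel} is a symmetric Schwartz function $S$ on $\R^d$ with $\int S=1$. Put $\tau_v=\int z^vS(z)dz$. The order $m$ of $S$ is the least $|v|\ge1$ with $\tau_v\ne0$, and $m=\infty$ if there is none. For $\gamma>0$ and $a=1/\gamma$ define
\begin{equation}\label{defK}
K(z)=\int_0^1S_{w^{-\gamma}}(z)dw=a\int_0^1S(uz)u^{d+a-1}du .
\end{equation}
This function is smooth and symmetric, and it integrates to one. We say that $S$ is \emph{$\gamma$-realizable} if $K\ge0$. In that case the estimators (\ref{est}) are understood with this $K$ and with $\alpha(y)=y^\gamma$. We shall compare them with the linear estimator
\[
f_S(t)=\frac1n\sum_{i=1}^nS_{h(t)}(t-X_i),\qquad h(t)=hf^{-\gamma}(t).
\]
Finally, set
\[
\cK(z;y)=K^*_{hy^{-\gamma}}(z),\qquad e_h(z)=h^{-d}(1+\|z\|/h)^{-d-a}1_\Omega(z).
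\]

\begin{proposition}\label{basic}
The function (\ref{defK}) satisfies (\ref{ode}) and
\begin{equation}\label{layers}
yK_{hy^{-\gamma}}=\int_0^yS_{hw^{-\gamma}}\,dw,\qquad y>0.
\end{equation}
As $h\to0$, uniformly in $z$ and in $y\in I$,
\begin{align}
&\partial_y[y\cK(z;y)]=S^*_{hy^{-\gamma}}(z)=S_{hy^{-\gamma}}(z)+O(h^\infty),\label{key}\\
&|\partial_y^j\cK(z;y)|\le Ce_h(z),\qquad\|\nabla_z\partial_y^j\cK(z;y)\|\le Ch^{-d-1},\qquad j=0,1,2.\label{env}
\end{align}
\end{proposition}
\begin{proof}
Rescaling the first integral in (\ref{defK}) gives (\ref{layers}). Its derivative at $y=h=1$ is (\ref{ode}). Applying the linear map $g\mapsto g^*$ to (\ref{layers}) gives the first equality in (\ref{key}). The difference $S^*_\sigma-S_\sigma$ involves only values of $S_\sigma$ at distance at least $\rho$ from the origin on $\R^d$, and at least $1/2$ on $\T^d$. Since $\sigma=hy^{-\gamma}$ is of order $h$ and $S$ decreases rapidly, the second equality follows.

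By (\ref{key}), $\partial_y^j\cK$ is for $j\le2$ a linear combination, with bounded coefficients, of the functions $g^*_\sigma$ with $g=K$, $S$ and $dS+z\cdot\nabla S$. Each of these satisfies $|g(z)|+\|\nabla g(z)\|\le C(1+\|z\|)^{-d-a}$; for $K$ this follows from (\ref{defK}). The constant added in (\ref{clip}) is therefore $O(h^a\rho^{-d-a})$. On the torus the terms with non-zero shift, and their gradients, add up to $O(h^a)$ and $O(h^{a-1})$. In both settings the added term is at most $Ce_h$ on $\Omega$, and (\ref{env}) follows.
\end{proof}

\section{Bias}\label{bias}

The heavy tails of $K$ come from the small values of $w$ in (\ref{layers}). That part of the integral is the same for all $y\in I$, so it cancels in the bias.

\begin{proposition}\label{biasprop}
Let $S$ be $\gamma$-realizable of order $m$, and assume $(F_s)$. The following hold as $h\to0$, uniformly in $t\in\cD$.

(a) If $s<m$, then $\E\bar f(t)=\E f_S(t)+O(h^{s+\eta})$ for some $\eta>0$, and $\E\bar f(t)=f(t)+O(h^s)$.

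(b) If $s\le m$ is an integer, then $\E\bar f(t)=f(t)+B_s(t)h^s+o(h^s)$, where
\[
B_s(t)=\sum_{|v|=s}\frac{\tau_v}{v!}D_v(F\circ f)(t),\qquad F'(y)=y^{-\gamma s}.
\]
In particular, $B_s=0$ if $s<m$.
\end{proposition}
\begin{proof}
We have $\E\bar f(t)=\int_\Omega f(t-z)\cK(z;f(t-z))dz$ and $f(t)=\int_\Omega f(t)\cK(z;f(t))dz$. Subtract, use (\ref{key}) and replace $z$ by $hz$. This gives
\begin{equation}\label{biasid}
\E\bar f(t)-f(t)=\int_{\Omega/h}\int_{f(t)}^{f(t-hz)}S_{y^{-\gamma}}(z)\,dy\,dz+O(h^\infty).
\end{equation}
Let $\Delta(u)=f(t-u)-f(t)$, so that $|\Delta(u)|\le C\|u\|^{s'}$ on $\Omega$. Let $R_j(z;y)=\partial_y^{j-1}S_{y^{-\gamma}}(z)$. These functions decrease rapidly in $z$, uniformly in $y\in I$, and
\begin{equation}\label{mom}
\int_{\Omega/h}z^vR_j(z;y)dz=\tau_v\,\partial_y^{j-1}y^{-\gamma|v|}+O(h^\infty).
\end{equation}
Taylor's formula in $y$ turns (\ref{biasid}) into
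\begin{equation}\label{biassum}
\E\bar f(t)-f(t)=\sum_{j=1}^{\lceil s\rceil}\frac1{j!}\int_{\Omega/h}\Delta^j(hz)R_j(z;f(t))dz+O(h^{s+s'}).
\end{equation}

(a) The term $j=1$ equals $\E f_S(t)-f(t)+O(h^\infty)$. Let $P$ be the Taylor polynomial of $\Delta$ at $0$ of degree $\lfloor s\rfloor$. It has no constant term, and $\Delta(u)=P(u)+O(\|u\|^s)$. By (\ref{mom}) the term $j=1$ is $O(h^s)$. For $j\ge2$ we have $\Delta^j(u)=P^j(u)+O(\|u\|^{s+s'})$ on $\Omega$. The monomials of $P^j$ of degree at most $\lfloor s\rfloor$ contribute $O(h^\infty)$ by (\ref{mom}), and the others contribute $O(h^{\lfloor s\rfloor+1})$. So (a) holds with $\eta=\min(s',\lfloor s\rfloor+1-s)$.

(b) Expand each $\Delta^j$ to order $s$. The remainders contribute $o(h^s)$ uniformly, because the derivatives of $f$ are uniformly continuous on $U$. By (\ref{mom}) only monomials of degree $s$ remain, and they too drop out if $s$ is odd. The coefficient of $h^s$ in (\ref{biassum}) is thus
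\[
\sum_{|v|=s}\frac{\tau_v}{v!}\sum_{j=1}^s\frac{F^{(j)}(f(t))}{j!}D_v\left[(f-f(t))^j\right](t).
\]
By the chain rule the inner sum equals $D_v(F\circ f)(t)$.
\end{proof}

If $K$ is a symmetric Schwartz density and $\gamma=1/2$, then $S=K+L/2$ has order $4$, and $\tau_v=-\int z^vK$ for $|v|=4$. Here $F(y)=-1/y$, so part (b) gives the known $h^4$ term of (\ref{formal}).

For heavy tailed densities the ideal estimator can do without clipping on $\R^d$ as well.

\begin{proposition}\label{noclip}
Let $S$ be $\gamma$-realizable and assume $(F_s)$ on $\R^d$. Suppose that $f(x)\ge c(1+\|x\|)^{-p}$ for all $x$, where $p\gamma>1$. Then the estimator (\ref{classical}) satisfies
\[
\sup_{t\in\cD}|\E\bar f_0(t)-\E\bar f(t)|=O\left(h^{p/(p\gamma-1)}\right).
\]
\end{proposition}
\begin{proof}
By (\ref{layers}) and (\ref{biasid}),
\[
\E\bar f_0(t)-\E\bar f(t)=\int_{\|z\|>2\rho}\int_{f(t)}^{f(t-z)}S_{hy^{-\gamma}}(z)\,dy\,dz+O(h^\infty).
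\]
Both limits of the inner integral are at least $c(1+\|z\|)^{-p}$. After the substitution $u=\|z\|y^\gamma/h$, that integral is bounded in absolute value by
\[
ah^a\|z\|^{-d-a}\int_{u_z}^\infty|S(uz/\|z\|)|u^{d+a-1}du\le C_rh^a\|z\|^{-d-a}\min(1,u_z^{-r})
\]
for every $r>0$, where $u_z=c\|z\|(1+\|z\|)^{-p\gamma}/h$. For $2\rho<\|z\|\le1$ we have $u_z\ge ch^{-1/2}$, so this region contributes $O(h^\infty)$. For $\|z\|>1$ we have $u_z\ge c(R/\|z\|)^{p\gamma-1}$ with $R=h^{-1/(p\gamma-1)}$. Taking $r$ large, this region contributes $O((h/R)^a)=O(h^{p/(p\gamma-1)})$.
\end{proof}

For densities on the line with tails at least as heavy as the Cauchy tails, the exponent is $2/(2\gamma-1)$. It is arbitrarily large when $\gamma$ is close to $1/2$.

\section{Kernels and bandwidth laws}\label{class}

\subsection{Realizable kernels}

It remains to see when (\ref{defK}) is non-negative. The weights in part (a) below are those of Richardson extrapolation with infinitely many nodes, as in Seeley \cite{Seeley}. Part (c) is the argument behind P\'olya's criterion for characteristic functions \cite{Polya}. We write $\phi$ for the standard normal density on $\R^d$.

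\begin{theorem}\label{kernels}
(a) For every $d$ and every $\gamma>1/2$ there is a $\gamma$-realizable kernel of infinite order for which $K$ is a scale mixture of $\phi$.

(b) A radial signed kernel with $S(0)>0$ is $\gamma$-realizable for some $\gamma$ if and only if $\int_{\|z\|\le R}S(z)dz>0$ for all $R>0$. It is then $\gamma$-realizable for all large $\gamma$.

(c) If $d=1$ and $\widehat S(\omega)=\int S(z)\cos(\omega z)dz$ is non-increasing on $[0,\infty)$, then $S$ is $1$-realizable.
\end{theorem}
\begin{proof}
(a) Since $a<2$, there is $\Lambda>1$ with $\Lambda^2-1>\Lambda^a$. Consider the entire function
\[
\Pi(x)=\prod_{i\ge1}\frac{\Lambda^{2i}-x}{\Lambda^{2i}-1}=\sum_{j\ge0}\theta_jx^j .
\]
We have $\theta_0>0$, and the identity $\Pi(\Lambda^2x)=(1-x)\Pi(x)$ gives
\begin{equation}\label{theta}
\theta_j=-\frac{\theta_{j-1}}{\Lambda^{2j}-1},\qquad j\ge1 .
\end{equation}
These coefficients decrease faster than any geometric sequence, so $S=\sum_{j\ge0}\theta_j\phi_{\Lambda^j}$ is a Schwartz function. Its moments are $\tau_v=\Pi(\Lambda^{|v|})\int z^v\phi$. Since $\Pi(1)=1$ and $\Pi(\Lambda^{2i})=0$ for $i\ge1$, it is a signed kernel of infinite order. By (\ref{defK}),
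\begin{equation}\label{mixture}
K=a\int_1^\infty S_\xi\,\frac{d\xi}{\xi^{1+a}}
=a\int_1^\infty\Big(\sum_{j:\,\Lambda^j\le\xi}\theta_j\Lambda^{ja}\Big)\phi_\xi\,\frac{d\xi}{\xi^{1+a}} .
\end{equation}
By (\ref{theta}) and the choice of $\Lambda$, the terms $\theta_j\Lambda^{ja}$ alternate in sign and strictly decrease in absolute value. The first is positive, so every partial sum is positive.

(b) We have $K(0)=aS(0)/(d+a)>0$ and $L=\operatorname{div}(zK)$. If $K\ge0$, then (\ref{ode}) and the divergence theorem give
\[
\int_{\|z\|\le R}S=\int_{\|z\|\le R}K+\gamma R\int_{\|z\|=R}K>0 .
\]
For the converse, put $J(a,R)=\int_{\|u\|\le R}\|u\|^aS(u)du$. By (\ref{defK}), $K(z)$ has the sign of $J(a,\|z\|)$ for $z\neq0$. Choose $\delta>0$ such that $S>0$ on $\{\|u\|\le\delta\}$. Then $J(a,R)>0$ for $0<R\le\delta$ and all $a$. On the compact set $[0,1]\times[\delta,\infty]$ the function $J$ is continuous, and it is positive when $a=0$. Hence it is positive for all sufficiently small $a$.

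(c) Fourier inversion and integration by parts give $\pi uS(u)=-\int_0^\infty\widehat S'(\omega)\sin(\omega u)d\omega$. Therefore, for $z\ne0$,
\[
K(z)=\frac1{z^2}\int_0^{|z|}uS(u)du=\int_0^\infty\frac{1-\cos\omega z}{\pi\omega z^2}\,(-\widehat S'(\omega))\,d\omega ,
\]
which is a mixture of Fej\'er densities.
\end{proof}

\subsection{Classification of the bandwidth laws}

Now let $K$ be an arbitrary symmetric probability density on $\R^d$, and let $\alpha:(0,\infty)\to(0,\infty)$ be continuous. We say that $(K,\alpha)$ \emph{beats order $r$} if, for every $C^\infty$ density $f$,
\[
\E\bar f(t)-f(t)=o(h^r)\quad\text{as }h\to0,
\]
uniformly on compact subsets of $\{f>0\}$. On the torus only positive densities are considered.

\begin{theorem}\label{laws}
The following hold both on $\T^d$ and on $\R^d$.

(i) If $(K,\alpha)$ beats order $2$, then $\alpha(y)=cy^\gamma$ for some $c>0$ and $\gamma\ge1/2$. If moreover $\int\|z\|^2K(z)dz<\infty$, then $\gamma=1/2$.

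(ii) If $\alpha(y)=cy^{1/2}$, then there is no $K$ for which $(K,\alpha)$ beats order $4$.

(iii) If $\alpha(y)=cy^\gamma$ with $\gamma>1/2$, then there is a normal scale mixture $K$ for which $(K,\alpha)$ beats every order.
\end{theorem}
\begin{proof}
Part (iii) follows from Theorem \ref{kernels}(a) and Proposition \ref{biasprop}, since the constant $c$ can be absorbed by rescaling $K$. For the other parts, suppose that $(K,\alpha)$ beats order $r$, and let $Z$ have density $K$.

\emph{Step 1: periodic test densities.} Put $\omega=8\pi$ and $\psi(z)=\sum_{j=1}^d(1-\cos\omega z_j)$. Let $\mathcal G$ be the set of smooth positive functions on $\R$ with period $1/4$ and mean $1$. Fix $g\in\mathcal G$ and $j\le d$. On the torus take $f(x)=g(x_j)$. On $\R^d$ take a smooth density that equals $g(x_j)$ on $[-1/4,1/2]^d$. Such a density exists, because this cube receives mass $(3/4)^d<1$. For $t\in[0,1/4]^d$ and small $h$,
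\[
\E\bar f(t)=\int_\Omega g(t_j-z_j)K^*_{h/\alpha(g(t_j-z_j))}(z)dz .
\]
Multiply $f(t)-\E\bar f(t)$ by $\cos\omega t_j$ and integrate over $t_j\in[0,1/4]$. Substitute $x=t_j-z_j$, and use periodicity and the symmetry of $K^*_\sigma$. Summing over $j$, we obtain
\begin{equation}\label{test0}
\int_0^{1/4}g(x)\left(\int_\Omega\psi\,K^*_{h/\alpha(g(x))}\right)\cos\omega x\,dx=o(h^r).
\end{equation}
It follows that
\begin{equation}\label{test}
\int_0^{1/4}G_h(g(x))\cos\omega x\,dx=o(h^r),\qquad G_h(y)=y\,\E\Psi(hZ/\alpha(y)),
\end{equation}
where
\begin{align*}
\Psi(z)&=\chi(z/\rho)\psi(z)+(1-\chi(z/\rho))\mu_\rho,\quad\mu_\rho=\frac{\int\chi(u)\psi(\rho u)du}{\int\chi},&&\text{on }\R^d,\\
\Psi(z)&=\sum_{j=1}^d\left(1-e^{-\omega^2z_j^2/2}\right)&&\text{on }\T^d.
\end{align*}
Indeed, on $\R^d$ the relations (\ref{test0}) and (\ref{test}) are identical, by (\ref{clip}). On $\T^d$ the inner integral in (\ref{test0}) is $\E\psi(hZ/\alpha(g(x)))$. The left side of (\ref{test0}) is then bounded in $h$, and hence at most $Ch^r$ in absolute value for all $h>0$. Replace $h$ by $h|\xi|$ and average over a standard normal variable $\xi$. Dominated convergence gives (\ref{test}).

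\emph{Step 2: proof of (i).} On $\T^d$ put $\nu=\Psi$ and $\varepsilon=h$. On $\R^d$ put $\varepsilon=h/\rho=\sqrt h$ and
\[
\nu(z)=\chi(z)\|z\|^2+(1-\chi(z))\mu,\qquad\mu=\frac{\int\|u\|^2\chi(u)du}{\int\chi},
\]
so that $\Psi(z)=\frac12\omega^2\rho^2\nu(z/\rho)(1+O(\rho^2))$ uniformly in $z$. In both cases $\nu(z)$ lies between two positive multiples of $\min(\|z\|^2,1)$, and $|z\cdot\nabla\nu(z)|\le C\nu(z)$. Let $V(u)=\E\nu(uZ)$. Then $x\mapsto\log V(e^x)$ is Lipschitz, and
\begin{equation}\label{growth}
C^{-1}\le V(\lambda u)/V(u)\le C\lambda^2,\qquad u>0,\ \lambda\ge1 .
\end{equation}
In particular, $\varepsilon^2\le CV(\varepsilon)$ for $\varepsilon\le1$. So (\ref{test}) with $r=2$ gives
\begin{equation}\label{testV}
\int_0^{1/4}g(x)V(\varepsilon/\alpha(g(x)))\cos\omega x\,dx=o(V(\varepsilon))\quad\text{as }\varepsilon\to0 .
\end{equation}
By the Arzel\`a--Ascoli theorem there is a sequence $\varepsilon_k\to0$ along which $V(\lambda\varepsilon_k)/V(\varepsilon_k)$ converges, locally uniformly in $\lambda>0$, to a positive continuous function $V_\infty(\lambda)$. Fix $\lambda$ and put $G(y)=yV_\infty(\lambda/\alpha(y))$. Taking $\varepsilon=\lambda\varepsilon_k$ in (\ref{testV}), we get
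\[
\int_0^{1/4}G(g(x))\cos\omega x\,dx=0\qquad\text{for all }g\in\mathcal G .
\]
Let $y_1>1>y_2>0$. Consider the periodic step function equal to $y_1$ on $(-\delta,\delta)$ and to $y_2$ on the rest of $[-1/8,1/8]$, where $\delta\in(0,1/8)$ makes the mean equal to $1$. Its mollifications belong to $\mathcal G$, and in the limit $(G(y_1)-G(y_2))\sin\omega\delta=0$. Since $0<\omega\delta<\pi$, the function $G$ is constant.

Write $\ell(x)=\log V_\infty(e^x)$ and $A(y)=\log(\alpha(y)/\alpha(1))$. The equality $G(y)=G(1)$, valid for all $\lambda$, says that
\[
\ell(x)-\ell(x-A(y))=\log y,\qquad x\in\R,\ y>0 .
\]
For $y\ne1$ it follows that $A(y)\ne0$ and that $\ell(x)-x\log y/A(y)$ is periodic. Hence $\log y/A(y)=\lim_{x\to\infty}\ell(x)/x$. This is a non-zero number $a$ that does not depend on $y$, and (\ref{growth}) gives $0<a\le2$. Thus $\alpha(y)=\alpha(1)y^{1/a}$. If $\E\|Z\|^2<\infty$, dominated convergence shows that $V(u)/u^2$ has a finite positive limit as $u\to0$. Then $V_\infty(\lambda)=\lambda^2$ and $a=2$.

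\emph{Step 3: proof of (ii).} For $\alpha(y)=cy^{1/2}$,
\[
G_h'(y)=\E\,\Theta(hZ/\alpha(y)),\qquad\Theta(z)=\Psi(z)-\tfrac12z\cdot\nabla\Psi(z).
\]
We claim that, for small $h$, $\Theta\ge0$ everywhere and $\Theta(z)\ge c\|z\|^4$ for $\|z\|\le\sqrt h$. On $\T^d$ this is clear, since $\Theta(z)=\sum_j(1-e^{-w_j}-w_je^{-w_j})$ with $w_j=\omega^2z_j^2/2$. On $\R^d$,
\[
\Theta(z)=\chi(z/\rho)\left(\psi(z)-\tfrac12z\cdot\nabla\psi(z)\right)+(1-\chi(z/\rho))\mu_\rho-\frac{z\cdot(\nabla\chi)(z/\rho)}{2\rho}\,(\psi(z)-\mu_\rho).
\]
The first term is at least $c\chi(z/\rho)\|z\|^4$, because $1-\cos x-\frac x2\sin x=x^4/24+O(x^6)$. The second is non-negative. For the third, note that $\chi/\int\chi$ is a mixture of uniform densities on centred balls of squared radius at most $1+1/d$. Hence $\mu\le(d+1)/(d+2)<1$. Where $(\nabla\chi)(z/\rho)\ne0$ we have $\rho\le\|z\|\le2\rho$, so
\[
\psi(z)\ge\tfrac12\omega^2\rho^2(1-C\rho^2)>\tfrac12\omega^2\rho^2\mu\ge\mu_\rho .
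\]
Since $\chi$ is radially non-increasing, the third term is non-negative too. This proves the claim.

Choose $R$ with $\mathbb P(\|Z\|\le R)>0$. For small $h$ and $y\in[1/2,3/2]$, the claim gives
\[
G_h'(y)\ge ch^4\,\E\left[\|Z\|^41_{\{\|Z\|\le R\}}\right].
\]
Take $g(x)=1+\frac12\cos\omega x$. The left side of (\ref{test}) equals $\int_0^{1/4}(G_h(g(x))-G_h(1))\cos\omega x\,dx$, which is at least a positive multiple of $h^4$. So (\ref{test}) fails for $r=4$.
\end{proof}

\section{Central limit theorem}\label{central}

In this section $S$ is $\gamma$-realizable and $(F_s)$ holds. We write $A_n\ll B_n$ if $A_n=O(n^{-\epsilon}B_n)$ for some non-random $\epsilon>0$. The bandwidth $h=h_n$ satisfies $n^{-1/d}\ll h\ll1$, and we put $N=nh^d$.

\subsection{The ideal and linear estimators}

For fixed $z$, $h^d\cK(hz;y)\to K_{y^{-\gamma}}(z)$ uniformly in $y\in I$. By (\ref{env}) and dominated convergence, $N\operatorname{Var}\bar f(t)\to f^{1+\gamma d}(t)\int K^2$ for $t\in\cD$. In the same way, $N\operatorname{Var}f_S(t)$ tends to
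\[
\sigma_t^2=f^{1+\gamma d}(t)\int S^2(z)dz .
\]
The summands of both estimators are bounded by $Ch^{-d}$, and $N\to\infty$. So Lindeberg's condition holds, and
\begin{align}
\sqrt N\,[\bar f(t)-\E\bar f(t)]&\xrightarrow{D}\mathcal N\left(0,f^{1+\gamma d}(t)\int K^2\right),\notag\\
\sqrt N\,[f_S(t)-\E f_S(t)]&\xrightarrow{D}\mathcal N(0,\sigma_t^2).\label{linclt}
\end{align}

\subsection{The true estimator}

We allow two pilots, both computed from the sample itself. Let $\kappa_d$ be the volume of the unit ball.

\medskip
\noindent(P1) \emph{Kernel pilot.} Let $W$ be bounded and compactly supported, with $\int W=1$ and $\int z^vW=0$ for $1\le|v|<q$, where $q$ is an integer. Put $\tilde f_i=\max\{n^{-1},n^{-1}\sum_jW_b(X_i-X_j)\}$, and assume that
\[
b\ll h,\qquad(nb^d)^{-1}+b^{\min(q,s)}\ll N^{-1/2}.
\]
(P2) \emph{Nearest neighbour pilot.} Let $R_{k,i}$ be the distance from $X_i$ to its $k$-th nearest neighbour among the other observations. Put $\tilde f_i=k/(n\kappa_dR_{k,i}^d)$ and $b=(k/n)^{1/d}$, and assume that
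\[
b\ll h,\qquad k^{-3/4}+b^{\min(2,s)}\ll N^{-1/2}.
\]

These conditions can be met without knowing $s$. If $h$ is of exact order $n^{-1/(2s+d)}$, then (P1) holds for all $s>d/2$ with $b=n^{-1/(2d)}$ and $q=\max(d,2)$. For $d=1$, (P2) holds for all $s>1$ with $k=\lfloor n^{2/3}\rfloor$.

To treat the two pilots together, put $w(x,u)=W_{b\beta(x)}(x-u)$ for $x\in U$. Under (P1), $\beta=1$. Under (P2), $\beta=(\kappa_df)^{-1/d}$ and $W$ is the uniform density on the unit ball. Let $M=nb^d$, so that $N^{1/2}\ll M\ll N$. For $X_i\in U$ define
\[
\delta_i=\frac1{n-1}\sum_{j\ne i}\left[w(X_i,X_j)-\int w(X_i,u)f(u)du\right].
\]

\begin{proposition}\label{pilot}
Under (P1) or (P2), almost surely,
\[
\max_{i:X_i\in U}\left(\delta_i^2+|\tilde f_i-f(X_i)-\delta_i|\right)\ll N^{-1/2}.
\]
\end{proposition}
\begin{proof}
Condition on $X_i=x\in U$. Each bound below fails with probability $O(n^{-3})$, uniformly in $x$. A union bound over $i$ and the Borel--Cantelli lemma will therefore finish the proof.

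Bernstein's inequality gives $\delta_i^2\le C(\log n)/M\ll N^{-1/2}$. Under (P1), the observation $X_i$ itself contributes $O(1/M)$ to the pilot, and $\int w(x,u)f(u)du=f(x)+O(b^{\min(q,s)})$. The lower bound $n^{-1}$ is then inactive, and the claim follows.

Under (P2) we use the argument of Bahadur \cite{Bahadur}. For small $r$,
\[
p(r):=\mathbb P(\|X-x\|\le r)=\kappa_dr^d\left(f(x)+O(r^{\min(2,s)})\right).
\]
The variables $p(\|X_j-x\|)$, $j\ne i$, are independent and uniform on $[0,1]$. Let $\Gamma$ be their empirical distribution function. Their $k$-th order statistic is $\xi=p(R_{k,i})$. With $p_0=p(b\beta(x))$ we have
\[
p_0=\frac kn\left(1+O(b^{\min(2,s)})\right),\qquad\delta_i=\frac{nf(x)}k\,(\Gamma(p_0)-p_0).
\]
Since $b^{\min(2,s)}\ll N^{-1/2}\ll k^{-1/2}$, Bernstein's inequality gives $|\xi-p_0|\le l:=C\sqrt{k\log n}/n$. In particular, $R_{k,i}\le Cb$. Bernstein's inequality on a grid of mesh $1/n$, together with the monotonicity of $\Gamma$, gives
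\[
\sup_{|u-p_0|\le l}|\Gamma(u)-u-\Gamma(p_0)+p_0|\le C\sqrt{l\log n/n}.
\]
Take $u=\xi$, for which $\Gamma(\xi)=k/(n-1)$. We obtain
\[
n\xi/k=1-\delta_i/f(x)+O\left(((\log n)/k)^{3/4}\right).
\]
Therefore
\[
\tilde f_i=\frac k{n\xi}\left(f(x)+O(b^{\min(2,s)})\right)=f(x)+\delta_i+O\left(((\log n)/k)^{3/4}+b^{\min(2,s)}\right),
\]
and the last term is $\ll N^{-1/2}$.
\end{proof}

\begin{theorem}\label{clt}
Let $S$ be $\gamma$-realizable of order $m\le\infty$. Let $\hat f$ be the true estimator in (\ref{est}) with the kernel (\ref{defK}) and $\alpha(y)=y^\gamma$. Assume $(F_s)$, $n^{-1/d}\ll h\ll1$, and (P1) or (P2). Then, almost surely,
\begin{equation}\label{lin}
\sup_{t\in\cD}\left|\hat f(t)-\E\bar f(t)-[f_S(t)-\E f_S(t)]\right|\ll(nh^d)^{-1/2},
\end{equation}
and for each $t\in\cD$,
\begin{equation}\label{clt1}
\sqrt{nh^d}\,[\hat f(t)-\E\bar f(t)]\xrightarrow{D}\mathcal N(0,\sigma_t^2).
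\end{equation}
Suppose in addition that $\sqrt{nh^d}\,h^s\to c_0\in[0,\infty)$. If $s<m$, then almost surely
\begin{equation}\label{equiv}
\sup_{t\in\cD}|\hat f(t)-f_S(t)|\ll(nh^d)^{-1/2}.
\end{equation}
If $s\le m$ is an integer, then
\begin{equation}\label{clt2}
\sqrt{nh^d}\,[\hat f(t)-f(t)]\xrightarrow{D}\mathcal N(c_0B_s(t),\sigma_t^2).
\end{equation}
\end{theorem}
\begin{proof}
The statements (\ref{clt1})--(\ref{clt2}) follow from (\ref{lin}), (\ref{linclt}) and Proposition \ref{biasprop}. To prove (\ref{lin}) we use a Taylor expansion in the pilot and a Hoeffding decomposition, as in \cite{HM,GS13,NS}.

Only observations in $t-\Omega\subset U$ contribute to $\hat f(t)$. By Proposition \ref{pilot}, almost surely their pilot values all lie in $I$ for large $n$. By (\ref{env}), the expression inside the absolute value in (\ref{lin}) is then H\"older in $t$, with exponent $s'$ and constant $Ch^{-d-1}$. So we may replace $\cD$ by a finite subset whose size is a power of $n$. It is thus enough to prove the remaining bounds for fixed $t$, uniformly in $t$, with failure probability $O(n^{-r})$ for any prescribed $r$. We call such bounds \emph{likely}.

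\emph{Step 1: Taylor expansion.} Let $g_t(x)=(\partial_y\cK)(t-x;f(x))$ for $x\in t-\Omega$, and $g_t=0$ elsewhere. The bound $n^{-1}\sum_ie_h(t-X_i)\le C$ is likely, by Bernstein's inequality. Taylor's formula, (\ref{env}) and Proposition \ref{pilot} then give
\begin{equation}\label{taylor}
\left|\hat f(t)-\bar f(t)-\frac1n\sum_{i=1}^ng_t(X_i)\delta_i\right|\ll N^{-1/2}.
\end{equation}
Let $X,Y$ be independent with density $f$. Put $H(x,u)=g_t(x)w(x,u)$, $Q_t(u)=\E H(X,u)$, and
\[
\pi_2H(x,u)=H(x,u)-\E H(x,Y)-\E H(X,u)+\E H(X,Y).
\]
Then
\begin{equation}\label{hoeff}
\frac1n\sum_{i}g_t(X_i)\delta_i=\frac1n\sum_{j}[Q_t(X_j)-\E Q_t(Y)]+T_n,
\end{equation}
where $T_n=\sum_{i\ne j}\pi_2H(X_i,X_j)/(n(n-1))$.

\emph{Step 2: the degenerate term.} We use the Rosenthal inequality for canonical $U$-statistics \cite[Section 2]{GLZ}, combined with decoupling \cite[Theorem 3.1.1]{dlPG}. For $p\ge2$ it gives
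\begin{align*}
\E\Big|\sum_{i\ne j}\pi_2H(X_i,X_j)\Big|^p\le C_p\Big\{&(n^2\E H^2)^{p/2}+n\E_X(n\E_YH^2)^{p/2}\\
&+n\E_Y(n\E_XH^2)^{p/2}+n^2\E|H|^p\Big\}.
\end{align*}
We may write $H$ in place of $\pi_2H$ on the right, because averaging over either variable contracts each of these mixed norms. By (\ref{env}), $\int|g_t|^p\le Ch^{-d(p-1)}$. Also $|w(x,u)|\le Cb^{-d}1_{\{\|x-u\|\le Cb\}}$. After division by $n^{2p}$, the four terms are therefore bounded by constant multiples of
\[
(NM)^{-p/2},\qquad N^{1-p}M^{-p/2},\qquad N^{1-p}M^{-p/2},\qquad(NM)^{1-p}.
\]
For the third we applied Jensen's inequality to the average over the ball $\|x-u\|\le Cb$. Hence $\E|T_n|^p\le C_p(NM)^{-p/2}$. Since $1\ll M$ and $p$ is arbitrary, Markov's inequality shows that $|T_n|\le M^{-1/4}N^{-1/2}$ is likely.

\emph{Step 3: the linear term.} Put
\[
\zeta_t(u)=\cK(t-u;f(u))+Q_t(u)-S_{h(t)}(t-u),
\]
where the first term is zero for $u\notin t-\Omega$. By (\ref{taylor}), (\ref{hoeff}) and Step 2, it remains to show that the following bound is likely:
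\begin{equation}\label{zeta}
\Big|\frac1n\sum_j[\zeta_t(X_j)-\E\zeta_t(Y)]\Big|\ll N^{-1/2}.
\end{equation}

Let $r_t=fg_t$, so that $Q_t(u)=\int_Ur_t(x)w(x,u)dx$. Both $Q_t(u)$ and $r_t(u)$ vanish unless $u$ is within distance $Cb$ of $t-\Omega$. For such $u$,
\[
\int_U|w(x,u)|dx\le C,\qquad\int_Uw(x,u)dx=1+O(b^{s'}).
\]
Under (P1) the second integral is exactly $1$. Under (P2) we have $\beta(x)=\beta(u)(1+O(b^{s'}))$ for $\|x-u\|\le Cb$. The support of $w(\cdot,u)$ then lies between two balls with radii $b\beta(u)(1\pm Cb^{s'})$, which gives the estimate. By (\ref{env}), $|r_t|\le Ch^{-d}$, and $|r_t(x)-r_t(u)|\le Ch^{-d}(b/h+b^{s'})$ for $\|x-u\|\le Cb$. Consequently $\|Q_t-r_t\|_\infty\ll h^{-d}$.

For $u\in t-\Omega$, the identity (\ref{key}) gives
\[
\cK(t-u;f(u))+r_t(u)=S_{h(u)}(t-u)+O(h^\infty).
\]
Moreover,
\[
|S_{h(u)}(t-u)-S_{h(t)}(t-u)|\le\frac{C\|t-u\|^{s'}h^{-d}}{1+\|t-u\|/h}\le Ch^{s'-d}.
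\]
For $u\notin t-\Omega$ we have $S_{h(t)}(t-u)=O(h^\infty)$. Altogether, $\|\zeta_t\|_\infty\ll h^{-d}$. Each of the three terms of $\zeta_t$ has bounded absolute mean, so also $\E\zeta_t^2(Y)\ll h^{-d}$. Bernstein's inequality now gives (\ref{zeta}).
\end{proof}

For $\gamma=1/2$ and $s=m=4$, the mean and variance in (\ref{clt2}) agree with those found by Nakarmi and Sang \cite{NS}. For the kernel (\ref{mixture}), (\ref{clt2}) holds with mean zero for every integer $s$. If $z$ is the standard normal quantile of order $1-\epsilon/2$, the interval
\[
\hat f(t)\pm z\left(\frac{\hat f^{1+\gamma d}(t)\int S^2}{nh^d}\right)^{1/2}
\]
then has asymptotic coverage $1-\epsilon$ for each fixed $f$ satisfying $(F_s)$. When $c_0>0$, its length is of order $n^{-s/(2s+d)}$.

\section{Nearest neighbour bandwidths}\label{examples}

The law $y^{1/d}$ of Breiman, Meisel and Purcell meets all three cases of Theorem \ref{laws}. For $d\ge3$ it cannot beat order $2$. For $d=2$ it is the square root law. For $d=1$ it admits kernels of infinite order, and we obtain the following.

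\begin{theorem}\label{bmp}
Let $d=1$, and let $S$ and $K$ be as in (\ref{mixture}) with $a=1$ and $\Lambda=2$. Let $s\ge2$ be an integer and assume $(F_s)$. Take $k=\lfloor n^{2/3}\rfloor$, $h=cn^{-1/(2s+1)}$ and $\lambda_n=2nh/k$, and put
\[
\hat f(t)=\frac1n\sum_{i=1}^nK^*_{\lambda_nR_{k,i}}(t-X_i).
\]
Then, for every $t\in\cD$,
\[
n^{s/(2s+1)}\left(\frac{\hat f(t)}{f(t)}-1\right)\xrightarrow{D}\mathcal N\left(0,\frac1c\int S^2\right).
\]
\end{theorem}
\begin{proof}
This is the true estimator with $\gamma=1$ and the pilot (P2), since $h/\tilde f_i=\lambda_nR_{k,i}$. Here $b\sim n^{-1/3}\ll h$ and $k^{-3/4}+b^2=O(n^{-1/2})\ll N^{-1/2}$. Apply (\ref{clt2}) with $B_s=0$ and $\sigma_t^2=f^2(t)\int S^2$.
\end{proof}

On the circle this is the estimator of \cite{BMP} with no modification; only the kernel has been chosen. The limit law depends on neither $f$ nor $t$.

By Theorem \ref{kernels}(c), the same bandwidths also realize all the Gaussian-based higher order kernels of Wand and Schucany \cite{WS}. Indeed, their Fourier transforms $e^{-\omega^2/2}\sum_{j<m/2}(\omega^2/2)^j/j!$ are decreasing on $[0,\infty)$. For the fourth order kernel $S(z)=\frac12(3-z^2)\phi(z)$, formula (\ref{defK}) gives
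\[
K(z)=\frac12\,\phi(z)+\frac12\,\frac{\phi(0)-\phi(z)}{z^2},
\]
the equal mixture of the normal and slash densities.

\end{document}
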